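# What SymNCE Learns from Noisy Labels: Sharp Thresholds for Noise Tolerance and Class Merging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wrong labels create false positive pairs in supervised contrastive learning. The SymNCE loss counters them by adding a reverse term, with weight $\beta$, to InfoNCE. We ask which representations minimize the resulting risk, and answer for balanced, non-overlapping classes and an unrestricted encoder. Under symmetric noise, we find all global minimizers for every weight $\beta\in[0,1]$, noise rate and temperature, and obtain the exact weight needed for noise tolerance. When labels are confused within groups of classes, the reverse term does harm. Beyond a sharp noise rate, every minimizer maps each group to a single point, at every temperature and for any numbers of positives and negatives. Below that rate, low-temperature minimizers of the limit risk classify almost perfectly. For $\beta=1$ the rate is $14.6\%$ for pairs of classes and tends to $38.2\%$ for large groups, while InfoNCE has no such threshold. Deleting a linear term from SymNCE keeps its tolerance and removes the threshold.

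## I. Introduction

Supervised contrastive learning [2] pulls together samples that share a label. In real datasets some labels are wrong, and the errors are seldom spread evenly: annotators mostly confuse similar classes, such as cats and dogs. A robust loss should keep these classes apart even though their samples are often presented as positive pairs.

Cui, Zhang, Liu and Wang [1] recently gave a criterion for robustness. For losses that are additive over positives, they decompose the risk under symmetric noise into the clean risk and an *additional risk*. If the additional risk is constant, the loss is noise tolerant, meaning that its noisy minimizers are also clean minimizers. InfoNCE fails the criterion, and a suitably tuned RINCE loss [3] passes it. They then construct a reverse loss, RevNCE, whose additional risk cancels that of InfoNCE in the large-batch limit. The sum is called SymNCE. In practice RevNCE receives a weight $\beta\in[0,1]$.

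The criterion does not say what is learned. It also does not cover RevNCE, which is not additive over positives. We therefore ask: **which representations minimize SymNCE under label noise, and can the reverse term lose class information that InfoNCE would keep?**

Table I summarizes the answer. There, labels are flipped uniformly within $G$ groups of $n$ classes at rate $\gamma$, and $\theta=1-n\gamma/(n-1)$.

**Table I.** Minimizers of the large-batch risks.

| Loss | Tolerates all symmetric noise at all temperatures | Merges every group at all temperatures ($G\ge2$) | Merging rate for $G=20$, $n=5$ |
|---|---|---|---|
| InfoNCE | no | never | none |
| SymNCE, $\beta=1$ | yes | iff $\theta^2\le1/2$, for $n\le5$ | $23.4\%$ |
| RINCE | yes [1] | iff $\theta^2\le1-1/G$ | $2.0\%$ |
| SymNCE without its linear part | yes | never | none |

Our contributions are the following.

- We solve SymNCE under symmetric noise. It is noise tolerant at every temperature exactly when $\beta\ge1-\theta^2$.
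- We find the sharp threshold at which SymNCE merges confusable classes. For pair flips we find it at each temperature. Under the asymmetric CIFAR-10 noise model of [1], at both rates tested there, minimizers with $\beta=1$ identify cats with dogs.
- We find the corresponding threshold of RINCE, and we identify the part of SymNCE that causes merging.

Section II reviews related works, and Section III sets up the risks. Sections IV and V treat symmetric and asymmetric noise. Section VI treats the other losses in Table I.

## II. Related Works

### A. Robust Losses against Label Noise

Ghosh et al. [4] showed that a classification loss tolerates symmetric noise if its sum over labels is constant. The linear loss of van Rooyen et al. [5] is a basic example. Forward correction [6] instead passes the prediction through a known or estimated transition matrix. RINCE [3] and the framework of [1] bring the first idea to contrastive learning. We will see that SymNCE contains both mechanisms.

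### B. Geometry of Supervised Contrastive Learning

**Clean labels.** Graf et al. [7] proved that the supervised contrastive loss is minimized when balanced classes collapse to the vertices of a regular simplex. Awasthi et al. [8] proved a population version, using the replacement of a class by a random representative. We borrow this device. Nguyen et al. [9] gave conditions under which class imbalance merges minority classes. Our classes are balanced, and merging is caused by noise.

**Soft positive weights.** The closest geometric result is by Vock et al. [10]. They show that weighted InfoNCE with a constant weight between different classes has an equiangular optimum at low temperature. This corresponds to the case $\beta=0$ of our Theorem IV.1.

These losses are convex in the pairwise similarities, so their optima can be found by averaging. RevNCE is concave in the similarities, and to our knowledge the minimizers of SymNCE have not been described before.

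## III. The Risk of SymNCE under Label Noise

### A. Preliminaries

**Notations.** There are $C\ge2$ equally likely classes with distributions $\rho_1,\dots,\rho_C$. They do not overlap, so the true class $c$ is a function of the input $x$. A representation $f$ is any measurable map into the unit sphere of a fixed Euclidean space of dimension at least $C$. Statements about $f$ hold up to null sets.

For a temperature $\tau>0$, put $t=1/\tau$ and
$$d(x,x')=t\big(1-f(x)^\top f(x')\big),\qquad k(x,x')=e^{-d(x,x')}\in(0,1].$$
For an anchor $x$, which we suppress in the notation, define
$$d_j=\mathbb E_{x'\sim\rho_j}d(x,x'),\qquad \kappa_j=\mathbb E_{x'\sim\rho_j}k(x,x'),\qquad \kappa=\frac1C\sum_j\kappa_j,\qquad p_j=\frac{\kappa_j}{C\kappa}.$$
The vector $p$ is the prediction of the soft nearest-neighbor classifier with clean labels. Let $\mu=\mathbb E f(x)$. By Jensen's inequality, $d_j+\log\kappa_j\ge0$. For independent inputs $x,x'$,
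$$\mathbb E\,d(x,x')=t(1-\|\mu\|^2)\le t.\tag{1}$$

We call $f$ *equiangular with gap $u$* if $d=0$ within classes and $d=u$ between classes. The possible gaps form the interval $[0,tC/(C-1)]$. At the largest gap the classes are the vertices of a centered regular simplex, and we call $f$ a *class simplex*.

**Label noise.** A sample of class $j$ receives label $i$ with probability $Q_{ji}$, independently of its features. Except in Theorem V.6, $Q$ is doubly stochastic. Write $T=QQ^\top$. Our main model is the following.

**Assumption III.1 (Group noise).** The classes form $G$ groups of size $n\ge2$. With probability $\gamma\in[0,(n-1)/n)$, a label is replaced by a uniformly chosen different label from its group.

With $\theta=1-n\gamma/(n-1)\in(0,1]$, each block of $Q$ is $\theta I+(1-\theta)\mathbf 1\mathbf 1^\top/n$. The blocks of $T$ have the same form with $\theta^2$ in place of $\theta$. The case $G=1$ is symmetric noise, and the case $n=2$ is pair flipping.

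### B. Finite and Limit Risks

As in [1], we draw a noisy label, and then an anchor $x$ and positives $x_1^+,\dots,x_M^+$ independently given that label. The negatives $x_1^-,\dots,x_K^-$ are independent inputs. In our notation the two losses are
$$\mathcal L_{\rm InfoNCE}=\frac1M\sum_{l=1}^M\log\frac{k(x,x_l^+)+\sum_{l'=1}^Kk(x,x_{l'}^-)}{k(x,x_l^+)},$$
$$\mathcal L_{\rm RevNCE}=-\frac1K\sum_{l=1}^Kd(x,x_l^-)-\log\Big(\frac1M\sum_{l=1}^Mk(x,x_l^+)\Big).$$
For $\beta\in[0,1]$, define
$$\mathcal R_\beta^{M,K}(f)=\mathbb E[\mathcal L_{\rm InfoNCE}+\beta\mathcal L_{\rm RevNCE}]-\log K+\beta t.$$
The two constants do not affect minimizers. Following [1], we write $\mathcal R_\beta$ for the limit as $M,K\to\infty$.

### C. Important Lemmas

The first lemma computes the limit risk and splits it into recognizable parts.

**Lemma III.2.** Let $\tilde\kappa_i=\sum_jQ_{ji}\kappa_j$. Then
$$\mathcal R_\beta=\mathbb E\Big[\sum_jT_{cj}d_j+\log\kappa-\beta\sum_iQ_{ci}\log\tilde\kappa_i\Big]+\beta t\|\mu\|^2.\tag{2}$$
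In particular, $\mathcal R_1=\mathcal R_{\rm lin}+\mathcal R_{\rm SNN}$, where
$$\mathcal R_{\rm lin}=\mathbb E\sum_jT_{cj}d_j+t\|\mu\|^2,\qquad \mathcal R_{\rm SNN}=-\log C-\mathbb E\sum_iQ_{ci}\log(Q^\top p)_i.$$

*Proof.* Given an anchor of class $c$, the noisy label is $i$ with probability $Q_{ci}$. Given $i$, the positives are independent with law $\sum_jQ_{ji}\rho_j$. Since $k\in[e^{-2t},1]$, the law of large numbers, bounded convergence and (1) give (2). The splitting follows from $\tilde\kappa_i/\kappa=C(Q^\top p)_i$. ∎

**Remark.** The term $\mathcal R_{\rm SNN}$ is the risk of the known soft nearest-neighbor (SNN) loss [11], [12]. Up to a constant it is the forward-corrected cross entropy of $p$, although the loss never uses $Q$.

For a class simplex with $C=2$, $\mathcal R_{\rm lin}$ is affine in $\theta^2$, while $\mathcal R_{\rm SNN}+\log2$ tends to the binary entropy of $\gamma$ as $t\to\infty$. That entropy is not affine in $\theta^2$. Hence the decomposition in [1, Theorem III.4] does not extend to SymNCE, and its tolerance needs a different proof.

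The second lemma will replace convexity in the similarities.

**Lemma III.3.** For every $f$ and $t>0$,
$$\mathbb E\,p_c\le p^*:=\frac1{1+(C-1)e^{-tC/(C-1)}},$$
with equality exactly when $f$ is a class simplex.

*Proof.* Draw $x_i\sim\rho_i$ independently for $i=1,\dots,C$. Put $z_i=f(x_i)$, $k_{ij}=k(x_i,x_j)$, $w_i=1/\sum_jk_{ij}$ and $S=\sum_iw_i$. By $\kappa_i\le1$ and Jensen's inequality,
$$p_i(x_i)\le\frac1{1+\sum_{j\ne i}\kappa_j(x_i)}\le\mathbb E[w_i\mid x_i].\tag{3}$$
It suffices to show $S\le Cp^*$. On one hand,
$$\sum_{i,j}k_{ij}w_iw_j\le\sum_{i,j}k_{ij}\frac{w_i^2+w_j^2}2=S.\tag{4}$$
On the other hand, put $U=tC/(C-1)$. The tangent to $s\mapsto e^{t(s-1)}$ at $s=-1/(C-1)$ gives
$$k_{ij}\ge e^{-U}\big(1+U/C+t\,z_i^\top z_j\big).\tag{5}$$
For $i=j$, the left side exceeds the right side by $b=1-e^{-U}(1+U)>0$. Using $\|\sum_iw_iz_i\|^2\ge0$ and $\sum_iw_i^2\ge S^2/C$, we get
$$\sum_{i,j}k_{ij}w_iw_j\ge\Big(e^{-U}(1+U/C)+\frac bC\Big)S^2=\frac{S^2}{Cp^*}.$$
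Together with (4), this gives $S\le Cp^*$.

Equality in (3) forces $\kappa_i(x_i)=1$, so each class is a point. Equality in (5) for $i\ne j$ forces $z_i^\top z_j=-1/(C-1)$. Conversely, a class simplex attains $p^*$. ∎

**Remark.** Inequality (4) is the known comparison between the spread and the maximum diversity of a metric space [13]. Inequality (5) is the standard tangent bound for simplex energies [14].

## IV. SymNCE under Symmetric Label Noise

Here $G=1$ and $n=C$. For $s\in(0,1)$, put $z(s)=\theta s+(1-\theta)/C$ and
$$\varphi(s)=-(1-\gamma)\log z(s)-\gamma\log\frac{1-z(s)}{C-1}.$$
This function is convex. It is strictly decreasing because $z(s)<1-\gamma$. Define also
$$\omega=\frac{C-1}C(1-\theta^2-\beta),\qquad u(s)=\log\frac{(C-1)s}{1-s},$$
$$F(s)=\omega u(s)-(1-\beta)\log s+\beta\varphi(s).$$
None of these depends on the temperature.

**Theorem IV.1.** Consider symmetric noise and any temperature.

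1. If $\beta\ge1-\theta^2$, the minimizers of $\mathcal R_\beta$ are exactly the class simplices.
2. If $\beta<1-\theta^2$, then $F$ has a unique minimizer $\hat p$, which lies in $(1/C,1)$. The minimizers of $\mathcal R_\beta$ are exactly the equiangular representations with gap $\min\{u(\hat p),\,tC/(C-1)\}$.

Consequently, SymNCE is noise tolerant at every temperature if and only if
$$\beta\ge1-\theta^2=\frac{C\gamma}{C-1}\Big(2-\frac{C\gamma}{C-1}\Big).$$

*Proof.* Let $W=\mathbb E\,d_c$ and $D=\mathbb E\sum_{j\ne c}d_j/(C-1)$. By (1), $W+(C-1)D=Ct(1-\|\mu\|^2)$. Hence $D\le tC/(C-1)$, and
$$\mathbb E\sum_jT_{cj}d_j+\beta t\|\mu\|^2=\beta t+(1-\beta)W+\omega(D-W).$$
Jensen's inequality over $i\ne c$ gives
$$-\sum_iQ_{ci}\log(Q^\top p)_i\ge\varphi(p_c).\tag{6}$$
Substituting these and $\kappa=\kappa_c/(Cp_c)$ into (2), we obtain
$$\begin{aligned}\mathcal R_\beta-\beta t+\log C\ge{}&(1-\beta)(W+\mathbb E\log\kappa_c)+\omega(D-W)\\&+\mathbb E\big[-(1-\beta)\log p_c+\beta\varphi(p_c)\big].\end{aligned}\tag{7}$$
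For an equiangular representation with gap $u(s)$, both sides equal $F(s)$. Note that $u(p^*)=tC/(C-1)$.

*Case 1: $\omega\le0$.* The first term of (7) is nonnegative, and the second is at least $\omega u(p^*)$. The bracket is a convex, strictly decreasing function of $p_c$. By Jensen's inequality and Lemma III.3, the right side is at least $F(p^*)$, with equality only for a class simplex.

*Case 2: $\omega>0$.* Now $1-\beta-\omega=\theta^2+\omega/(C-1)>0$. Put $\kappa_o=\sum_{j\ne c}\kappa_j/(C-1)$, so that $u(p_c)=\log(\kappa_c/\kappa_o)$. The right side of (7) equals
$$(1-\beta-\omega)(W+\mathbb E\log\kappa_c)+\omega(D+\mathbb E\log\kappa_o)+\mathbb E F(p_c).\tag{8}$$
The first two terms are nonnegative by Jensen's inequality. Up to a constant,
$$F(s)=-(1-\beta-\omega)\log s-\omega\log(1-s)+\beta\varphi(s).$$
So $F$ is strictly convex and diverges at both endpoints. Also $F'(1/C)\le-C\theta^2<0$, which gives $\hat p>1/C$. By Lemma III.3,
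$$\mathbb E F(p_c)\ge F(\mathbb E\,p_c)\ge F(\min\{\hat p,p^*\}).$$
The stated representations attain this bound.

Conversely, at a minimizer $p_c=\min\{\hat p,p^*\}$ almost surely, and the first two terms of (8) vanish. Vanishing of the first makes $d(x,\cdot)$ constant on the class of $x$. This constant is zero, because $f(x)$ almost surely lies in the support of the law of $f$ on that class. Vanishing of the second makes $d(x,\cdot)$ constant on the other classes, where it must equal $u(p_c)$.

Finally, clean labels fall under Case 1. In Case 2 the minimizers are not class simplices once $tC/(C-1)>u(\hat p)$. ∎

**Remark.** The critical weight equals the coefficient of the additional risk in [1, Theorem III.4]. It increases with the noise rate, in line with the trend of the best weights reported in [1]. Below it, the cosine between classes at low temperature is $1-\tau u(\hat p)$. The classes remain distinct, but their margin vanishes as $\tau\to0$.

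## V. SymNCE under Asymmetric Label Noise

Now let $G\ge2$. We call $f$ a *group simplex* if it is constant on each group and its $G$ values form a centered regular simplex. No classifier built on such a representation has accuracy above $1/n$.

The coefficient of $\beta$ in (2) is nonnegative, and it vanishes when $f$ is centered and constant on groups. So RevNCE favors merging. We determine when this preference wins.

### A. Reduction to a Single Anchor

In this subsection the $n\times n$ blocks of $Q$ may be any doubly stochastic matrices. For an anchor of class $c$, let $\bar\kappa$ be the mean of $\kappa_j$ over the group of $c$. Let $B$ be $1/n$ times the sum of $\kappa_j$ over all remaining classes.

For any measurable function $k$ from inputs to $(0,1]$, bounded away from zero, define $\kappa_j=\mathbb E_{\rho_j}k$, and define $\bar\kappa$ and $\tilde\kappa_i$ as before. Put
$$H_c(k)=-\sum_jT_{cj}\,\mathbb E_{\rho_j}\log k+\log\bar\kappa-\beta\sum_iQ_{ci}\log\tilde\kappa_i.$$
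Since $\kappa=(\bar\kappa+B)/G$, equation (2) becomes
$$\mathcal R_\beta+\log G=\mathbb E\big[H_c(k(x,\cdot))+\log(1+B/\bar\kappa)\big]+\beta t\|\mu\|^2.\tag{9}$$

Let $V$ and $D_o$ be the means of $d(x,x')$ over pairs from the same group and from different groups, respectively. Put $U_G=tG/(G-1)$. By (1),
$$D_o\le U_G-\frac V{G-1}.\tag{10}$$
In particular, $d=U_G$ almost surely across groups if and only if $f$ is a group simplex. Applying Jensen's inequality first in $x'$ and then in $x$ gives
$$\mathbb E\log(1+B)\ge\log\big(1+(G-1)e^{-U_G}\big).\tag{11}$$
By strict convexity, equality holds exactly for group simplices.

The next lemma shows that one inequality controls all batch sizes.

**Lemma V.1.** Suppose that $H_c(k)\ge0$ for all $c$ and $k$. Then, at every temperature, the minimizers of $\mathcal R_\beta$ are exactly the group simplices. The same holds for $\mathcal R_\beta^{M,K}$ for all $M,K\ge1$.

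*Proof.* For $\mathcal R_\beta$, combine (9), (11) and $\bar\kappa\le1$.

For the finite risk, fix the anchor and write $k=k(x,\cdot)$. Let $N$ be the number of negatives in its group. This binomial variable is independent of the anchor. Let $S$ be the sum of $k$ over those negatives and $S'$ the sum over the others. For a positive $x^+$, put $k^+=k(x^+)$. Since $k^++S\le N+1$,
$$\log\frac{k^++S+S'}{k^+}\ge-\log\frac{(N+1)k^+}{k^++S}+\log(N+1+S').\tag{12}$$

Given $x$ and $N$, define
$$\chi(s)=\mathbb E_S\frac{(N+1)s}{s+S}\quad(0<s\le1),\qquad k'=\frac{\chi(k)}{\chi(1)}.$$
Since $\chi(s)$ is nondecreasing and $\chi(s)/s$ is nonincreasing, we have $k\le k'\le1$. By exchangeability of $N+1$ independent samples from the group, $\chi(k)$ has mean one on the group. Thus $\bar\kappa'=1/\chi(1)$, where primes mark quantities computed from $k'$.

By Jensen's inequality in $S$, the first term on the right of (12) has conditional mean at least
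$$-\mathbb E\log\chi(k^+)=-\sum_jT_{cj}\,\mathbb E_{\rho_j}\log k'+\log\bar\kappa'.$$
By Jensen's inequality and $k\le k'$, the logarithmic term of RevNCE has conditional mean at least $-\sum_iQ_{ci}\log\tilde\kappa_i'$. Adding the two gives
$$\begin{aligned}\mathcal R_\beta^{M,K}+\log K&\ge\mathbb E H_c(k')+\beta t\|\mu\|^2+\mathbb E\log(N+1+S')\\&\ge\mathbb E\log(N+1+S').\end{aligned}$$

The event $N<K$ has positive probability. On it, $\log(N+1+S')$ is strictly convex and decreasing in the $K-N$ cross-group values of $d$, each of which has mean $D_o$ given $N$. By (10),
$$\mathbb E\log(N+1+S')\ge\mathbb E\log\big(N+1+(K-N)e^{-U_G}\big),$$
with equality only for a group simplex. A group simplex makes every step an equality. ∎

### B. The Merging Threshold

We return to Assumption III.1. Put $m=n-1$, so that $\gamma=(1-\theta)m/n$. A positive comes from a wrong class with probability $a=(1-\theta^2)m/n$. For $r\in[0,1)$, define
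$$\begin{aligned}J_\theta(r)={}&-(1-a-\beta)\log(1+mr)-a\log(1-r)\\&-\beta(1-\gamma)\log(1+m\theta r)-\beta\gamma\log(1-\theta r).\end{aligned}$$
This is the value of $H_c(k)$ when $k=1$ on class $c$ and $k=(1-r)/(1+mr)$ on the rest of its group. We have $J_\theta(0)=0$ and
$$\frac{J_\theta'(r)}m=\frac{1-\theta^2}{(1+mr)(1-r)}-\frac{1-\beta}{1+mr}-\frac{\beta\theta^2(1-r)}{(1+m\theta r)(1-\theta r)}.\tag{13}$$
The right side is nonnegative at $\theta=0$, and it is continuous and decreasing in $\theta$. So there is a number $\theta_n(\beta)$ such that
$$J_\theta\ge0\text{ on }[0,1)\quad\Longleftrightarrow\quad\theta\le\theta_n(\beta).$$

To compare a general $k$ with these two-valued ones, let $y$ range over positive vectors with mean one, indexed by the group of $c$. Define
$$h_c(y)=-\sum_jT_{cj}\log y_j-\beta\sum_iQ_{ci}\log(\theta y_i+1-\theta)+\beta\log\max\{1,y_c\}.$$

**Lemma V.2.** Let $0<\theta<1$. Given $k$, put $y_j=\kappa_j/\bar\kappa$ and $\xi=\log\kappa_c-\mathbb E_{\rho_c}\log k\ge0$. Then
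$$H_c(k)\ge(1-a)\xi+h_c(y).$$
The function $h_c$ has compact sublevel sets, and $\min h_c=\min J_\theta$. If this minimum is negative, every minimizer satisfies $y_c>\max_{j\ne c}y_j$.

*Proof.* The inequality follows from $T_{cc}=1-a$, Jensen's inequality on each class $j\ne c$, and $1/\bar\kappa\ge\max\{1,y_c\}$. All $T_{cj}$ in the group are positive, so $h_c$ diverges at the boundary of its domain. This gives compactness.

For fixed $y_c$, the function $h_c$ is symmetric and strictly convex in the other coordinates. A minimizer therefore has $y_c=1+mr$ and $y_j=1-r$ for $j\ne c$, with $r\in(-1/m,1)$. If $r\ge0$, its value is $J_\theta(r)$. If $r<0$, Jensen's inequality in both sums gives
$$h_c(y)\ge-(1+\beta)\log(1+m\theta^2r)>0=J_\theta(0).$$
The remaining claims follow. ∎

Let $\operatorname{err}(f)$ be the clean error of the linear classifier $x\mapsto\arg\max_jf(x)^\top\mathbb E_{\rho_j}f$, with ties counted as errors.

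**Theorem V.3.** Let Assumption III.1 hold with $G\ge2$ and $\gamma>0$.

1. If $\theta\le\theta_n(\beta)$, then at every temperature the minimizers of $\mathcal R_\beta$, and of every $\mathcal R_\beta^{M,K}$, are exactly the group simplices. Every classifier built on a minimizer has error at least $1-1/n$.
2. If $\theta>\theta_n(\beta)$, there are $\delta,t_0>0$, depending only on $n,\theta,\beta$, such that for all $t\ge t_0$ and all $f$,
$$\operatorname{err}(f)\le\frac{\mathcal R_\beta(f)-\inf\mathcal R_\beta+Ce^{-t}}\delta.$$

*Proof.* Part 1 follows from Lemmas V.1 and V.2.

For part 2, let $J_*=J_\theta(r_*)<0$ be the minimum of $J_\theta$, and put $t_0=\log\frac{1+mr_*}{1-r_*}$. We first bound $\inf\mathcal R_\beta$. Take a centered regular simplex $(v_g)_{g\le G}$ of unit vectors. For each $g$, take another one, $(w_{g,j})_{j\le n}$. Place these simplices in mutually orthogonal subspaces, which needs $C-1$ dimensions. Map class $j$ of group $g$ to
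$$\sqrt{1-\varepsilon}\,v_g+\sqrt\varepsilon\,w_{g,j}.\tag{14}$$
Then $\mu=0$, $d\ge t$ across groups, and $d=t\varepsilon n/m$ between classes of one group. For $t\ge t_0$, choose $\varepsilon$ so that the last value is $t_0$. Then $H_c=J_*$ and $B/\bar\kappa\le Ce^{-t}$. By (9),
$$\inf\mathcal R_\beta+\log G\le J_*+Ce^{-t}.$$

For an arbitrary $f$, put $Z=H_c(k(x,\cdot))-J_*+\log(1+B/\bar\kappa)$. Lemma V.2 gives $Z\ge0$, and (9) gives
$$\mathbb E Z\le\mathcal R_\beta(f)-\inf\mathcal R_\beta+Ce^{-t}.$$
It remains to show that $Z\ge\delta$ whenever $x$ is misclassified.

By Lemma V.2 and compactness, there are $\Lambda>1$ and $\delta_0>0$ such that $h_c(y)\ge J_*+\delta_0$ whenever $y_c\le\Lambda\max_{j\ne c}y_j$. If $x$ is misclassified, some class $l\ne c$ has $d_l\le d_c$. Hence $\kappa_l\ge e^{-d_l}\ge e^{-\xi}\kappa_c$. There are three cases.

- If $\xi\ge\log\Lambda$, then $Z\ge(1-a)\log\Lambda$.
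- If $y_c\le\Lambda\max_{j\ne c}y_j$, then $Z\ge\delta_0$.
- Otherwise $\kappa_l>\kappa_c/\Lambda\ge\bar\kappa/\Lambda$, and $l$ lies outside the group. Then $Z\ge\log(1+1/(n\Lambda))$.

Take $\delta$ to be the least of these three constants. ∎

We next evaluate the threshold. Let $\theta_\infty(\beta)$ be the nonnegative root of $\theta^2=\beta(1-\theta)$.

**Theorem V.4.** The threshold has the following properties.

1. $\theta_\infty(\beta)\le\theta_n(\beta)\le\sqrt{\beta/(1+\beta)}$, and $\theta_n(\beta)\to\theta_\infty(\beta)$ as $n\to\infty$.
2. $\theta_n(1)=1/\sqrt2$ if and only if $n\le5$.
3. The conclusion of Theorem V.3(1) holds for arbitrary doubly stochastic blocks whose entries are all at least $(1-\theta_\infty(\beta))/n$.

*Proof.* We start with part 3 and write $\theta=\theta_\infty(\beta)$. Each block of $Q$ is $A+(1-\theta)\mathbf 1\mathbf 1^\top/n$, where $A$ is nonnegative with row and column sums $\theta$. The corresponding block of $T$ is $AA^\top+(1-\theta^2)\mathbf 1\mathbf 1^\top/n$. The mean of $\tilde\kappa_i$ over the group is $\bar\kappa$. Dropping nonnegative terms and using Jensen's inequality, we get
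$$H_c(k)\ge\big[(1-\theta^2)-1+\beta(1-\theta)\big](-\log\bar\kappa)=0.$$
Lemma V.1 now gives part 3. Applied to two-valued $k$, the same inequality gives the lower bound in part 1.

The upper bound follows from $J_\theta'(0)=m\big(\beta-(1+\beta)\theta^2\big)$. For the limit, fix $\theta>\theta_\infty(\beta)$ and $z>0$. As $n\to\infty$,
$$J_\theta(z/m)\to(\beta-\theta^2)\log(1+z)-\beta\theta\log(1+\theta z).$$
As $z\to\infty$, this is $(\beta(1-\theta)-\theta^2)\log z+O(1)$, which is eventually negative. Hence $\theta_n(\beta)<\theta$ for all large $n$.

For part 2, take $\beta=1$ and $\theta=1/\sqrt2$. By (13), $J_\theta'(r)$ has the sign of
$$(1+m\theta r)(1-\theta r)-(1-r)^2(1+mr)=\Big(\frac{m-1}{\sqrt2}-m+2\Big)r+\Big(\frac{3m}2-1\Big)r^2-mr^3.$$
For $m=1$ this is $r+r^2/2-r^3\ge0$. For $m=2,3,4$, the linear coefficient is positive and $3m/2-1\ge m$, so it is again nonnegative. For $m\ge5$ the linear coefficient is negative, so $J_\theta(r)<0$ for small $r>0$. ∎

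**Remark.** Since $\theta_n(0)=0$, low-temperature InfoNCE recovers the classes at every rate $0<\gamma<(n-1)/n$. With $\beta=1$ and $n\le5$, SymNCE loses them from the rate $(1-1/\sqrt2)(n-1)/n$ onward. As $n$ grows, the critical rate tends to $(3-\sqrt5)/2\approx38.2\%$, and it never exceeds this value.

### C. Pair Flips

For pairs we can say more. The first theorem compares the weights $\beta$ at a fixed temperature. The second allows arbitrary noise among the other classes. Both are proved in the Appendix.

**Theorem V.5.** Let Assumption III.1 hold with $n=2$, $G\ge2$ and $\gamma>0$, and put
$$\alpha=\frac{1-e^{-U_G}}{1+(G-1)e^{-U_G}}.$$
If $4\gamma(1-\gamma)(1+\beta)>\alpha$, the minimizers of $\mathcal R_\beta$ are exactly the group simplices. If $4\gamma(1-\gamma)(1+\beta)<\alpha$, no minimizer is constant on every group.

**Theorem V.6.** Let $Q$ be any transition matrix in which two classes exchange labels with probability $\gamma\in(0,1/2)$, keep their labels otherwise, and share neither label with another class. Let $V$ be the mean of $d(x,x')$ for independent $x,x'$ from the union of these two classes. Then, at every temperature and for every $f$,
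$$\mathcal R_\beta(f)-\inf\mathcal R_\beta\ge\frac2C\Big(4\gamma(1-\gamma)(1+\beta)-1-\frac{2\beta}C\Big)V.$$
If the bracket is positive, every minimizer maps the two classes to one point.

**Remark.** The asymmetric CIFAR-10 noise in [1] has this form for cats and dogs. For $C=10$ and $\beta=1$, the bracket is positive when $\gamma\ge18.4\%$. This includes both tested rates, $20\%$ and $40\%$. There is no conflict with the accuracies reported in [1], which come from finite networks trained after a warm-up, with $\beta$ chosen by validation.

## VI. Consequences for Other Contrastive Losses

### A. RINCE

With the parameter $\lambda=1/(K+1)$ derived in [1], RINCE has zero additional risk. Its noisy risk is a positive multiple of $\mathbb E\,k(x,x^-)-\mathbb E\,k(x,x^+)$.

**Theorem VI.1.** Let Assumption III.1 hold with $G\ge2$. If $\theta^2\le1-1/G$, the minimizers of this risk are exactly the group simplices, at every temperature. Otherwise, at sufficiently low temperature no minimizer is constant on every group.

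*Proof.* Let $k_1,k_2,k_3$ be the means of $k$ within a class, between different classes of a group, and between groups. Up to the positive factor, the risk is
$$-\Big(1-a-\frac1C\Big)k_1-\frac mn\Big(1-\theta^2-\frac1G\Big)k_2+\Big(1-\frac1G\Big)k_3,$$
and $1-a\ge1/n>1/C$. We have $k_1,k_2\le1$. By Jensen's inequality and (10), $k_3\ge e^{-U_G}$, with equality exactly for group simplices. This proves the first claim.

If $\theta^2>1-1/G$, the coefficient of $k_2$ is a positive constant. A representation that is constant on groups has $k_1=k_2=1$. A class simplex has $k_1=1$ and $k_2,k_3\le e^{-t}$, so it is better for large $t$. ∎

**Remark.** This risk has the form of a negative graph modularity, and the theorem is an analogue of the resolution limit of modularity [15]. The guarantee for asymmetric noise in [1] is derived for matrices whose rows have equal norms and equal pairwise inner products. Theorem VI.1 shows that this hypothesis cannot be dropped, even when the correct label is by far the most likely one.

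### B. SymNCE without Its Linear Part

Deleting $\mathcal R_{\rm lin}$ from $\mathcal R_1$ leaves $\mathcal R_{\rm SNN}$. This is the limit risk of the loss
$$\log\Big(\frac1K\sum_lk(x,x_l^-)\Big)-\log\Big(\frac1M\sum_lk(x,x_l^+)\Big).$$

**Theorem VI.2.** Under symmetric noise, the minimizers of $\mathcal R_{\rm SNN}$ are exactly the class simplices, at every temperature. For any doubly stochastic $Q$ with smallest singular value $\sigma>0$, the classifier $\arg\max_jp_j$ has clean error at most
$$\frac8{\sigma^2}\big(\mathcal R_{\rm SNN}(f)-\inf\mathcal R_{\rm SNN}+Ce^{-t}\big).$$

*Proof.* The first claim follows from (6), Jensen's inequality and Lemma III.3, because $\varphi$ is convex and strictly decreasing.

For the second, let $e_c$ be the $c$th basis vector. Up to a constant, $\mathcal R_{\rm SNN}=\mathbb E\,\mathrm{KL}(Q^\top e_c\,\|\,Q^\top p)$. For a class simplex, $Q^\top p\ge p^*Q^\top e_c$ entrywise, so the divergence is at most $-\log p^*\le Ce^{-t}$. At a misclassified point, $p_c\le1/2$. By Pinsker's inequality, the divergence there is at least $\frac12\sigma^2\|e_c-p\|_2^2\ge\sigma^2/8$. Markov's inequality gives the bound. ∎

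**Remark.** The SNN part alone is thus tolerant to symmetric noise, and at low temperature it recovers the classes under all group noise. The merging threshold of SymNCE comes from adding the linear part.

## VII. Conclusion

We determined how the reverse term of SymNCE changes what is learned. Under symmetric noise it restores the clean optimum at all temperatures once $\beta\ge1-\theta^2$. Under noise within groups it creates a sharp threshold beyond which the distinctions inside each group are lost. The weight $\beta$ should therefore depend on the structure of the noise as well as on its rate.

The results concern population risks, balanced non-overlapping classes and unrestricted encoders. The merging results in Theorems V.3 and V.4 hold for all numbers of positives and negatives, while the other results on SymNCE use the same limit as [1]. We have not studied how closely trained networks approach these optima.

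## References

[1] J. Cui, Y.-G. Zhang, H. Liu, and Y. Wang, "An inclusive theoretical framework of robust supervised contrastive loss against label noise," arXiv:2501.01130, 2025.

[2] P. Khosla et al., "Supervised contrastive learning," NeurIPS, 2020.

[3] C.-Y. Chuang et al., "Robust contrastive learning against noisy views," CVPR, 2022.

[4] A. Ghosh, H. Kumar, and P. S. Sastry, "Robust loss functions under label noise for deep neural networks," AAAI, 2017.

[5] B. van Rooyen, A. K. Menon, and R. C. Williamson, "Learning with symmetric label noise: The importance of being unhinged," NeurIPS, 2015.

[6] G. Patrini, A. Rozza, A. K. Menon, R. Nock, and L. Qu, "Making deep neural networks robust to label noise: A loss correction approach," CVPR, 2017.

[7] F. Graf, C. D. Hofer, M. Niethammer, and R. Kwitt, "Dissecting supervised contrastive learning," ICML, 2021.

[8] P. Awasthi, N. Dikkala, and P. Kamath, "Do more negative samples necessarily hurt in contrastive learning?" ICML, 2022.

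[9] T. Nguyen, S. Aeron, D. R. Brown III, and P. Ishwar, "Optimal representations for generalized contrastive learning with imbalanced datasets," arXiv:2605.11291, 2026.

[10] R. Vock, E. Duchesnay, and B. Dufumier, "A unified geometric framework for weighted contrastive learning," arXiv:2605.13943, 2026.

[11] J. Goldberger, S. Roweis, G. Hinton, and R. Salakhutdinov, "Neighbourhood components analysis," NeurIPS, 2004.

[12] N. Frosst, N. Papernot, and G. Hinton, "Analyzing and improving representations with the soft nearest neighbor loss," ICML, 2019.

[13] S. Willerton, "Spread: A measure of the size of metric spaces," Int. J. Comput. Geom. Appl., vol. 25, 2015.

[14] H. Cohn and A. Kumar, "Universally optimal distribution of points on spheres," J. Amer. Math. Soc., vol. 20, 2007.

[15] S. Fortunato and M. Barthélemy, "Resolution limit in community detection," Proc. Natl. Acad. Sci., vol. 104, 2007.

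## Appendix: Proofs Related to Section V-C

### A. An Inequality for One Pair

Let $c'$ be the partner of the anchor's class $c$. Here $a=2\gamma(1-\gamma)\le1/2$. Put
$$v=-\log\kappa_c,\qquad v'=-\log\kappa_{c'},\qquad \bar v=\frac{v+v'}2,\qquad \bar d=\frac{d_c+d_{c'}}2.$$
Also put $s=|v-v'|$ and $L=\log\cosh(s/2)\ge0$. Then
$$\bar v\le\bar d,\qquad \log\bar\kappa=-\bar v+L,\qquad \sum_jT_{cj}d_j\ge2a\bar d.\tag{15}$$
We claim that
$$-\sum_iQ_{ci}\log\tilde\kappa_i\ge2a\bar v-4a(1-a)L.\tag{16}$$

Let $z=1-e^{-s}$. By Jensen's inequality and $a\le1-a$, the left side is at least
$$-\log\big((1-a)\kappa_c+a\kappa_{c'}\big)\ge\min\{v,v'\}-\log(1-az).$$
Expanding in powers of $z$ gives
$$as+\log(1-az)=\sum_{l\ge2}(a-a^l)\frac{z^l}l,\qquad L=\sum_{l\ge2}\Big(\frac12-2^{-l}\Big)\frac{z^l}l.$$
Since $a\le1/2$,
$$a-a^l=a(1-a)\sum_{i=0}^{l-2}a^i\le4a(1-a)\Big(\frac12-2^{-l}\Big).$$
So $-\log(1-az)\ge as-4a(1-a)L$. Finally, $\min\{v,v'\}+as\ge2a\bar v$, which proves (16).

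### B. Proof of Theorem V.5

Put $b=(G-1)e^{-U_G}$ and $w=1/(1+b)$, so that $\alpha=w-(1-w)/(G-1)$. By (9) and (11), the best representations that are constant on groups are exactly the group simplices. They satisfy $\mathcal R_\beta+\log G=\log(1+b)$.

Suppose $2a(1+\beta)>\alpha$. By concavity of the logarithm,
$$\log(\bar\kappa+B)\ge\log(1+b)+w\log\bar\kappa+(1-w)\log(B/b).$$
By Jensen's inequality and (10), $\mathbb E\log(B/b)\ge U_G-D_o\ge V/(G-1)$.

Let $\beta'=\min\{\beta,w/(4a)\}$. The coefficient of $\beta$ in (2) is nonnegative, so $\mathcal R_\beta\ge\mathcal R_{\beta'}$. Using (15), (16) and $\mathbb E\bar d=V$, we obtain
$$\begin{aligned}\mathcal R_\beta+\log\frac G{1+b}&\ge\Big(2a+\frac{1-w}{G-1}\Big)V-(w-2a\beta')\,\mathbb E\bar v+(w-4a\beta')\,\mathbb E L\\&\ge\big(2a(1+\beta')-\alpha\big)V.\end{aligned}$$
If $\beta'=\beta$, the last coefficient is positive by assumption. Otherwise $4a>w$, so $2a(1+\beta')=2a+w/2>w\ge\alpha$, and it is again positive. Hence group simplices are minimizers, and every minimizer has $V=0$. This proves the first claim.

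Suppose instead that $2a(1+\beta)<\alpha$. Take the representation (14), and let $u=2t\varepsilon$ be the value of $d$ between partners. Then
$$\mathcal R_\beta+\log G=au+\log\Big(\frac{1+e^{-u}}2+be^{u/(2G-2)}\Big)-\beta\sum_iQ_{ci}\log\big(Q_{ci}+(1-Q_{ci})e^{-u}\big).$$
At $u=0$ this representation is a group simplex, and the derivative in $u$ is $a(1+\beta)-\alpha/2<0$. So group simplices are not minimizers, which proves the second claim. ∎

### C. Proof of Theorem V.6

For an anchor in the pair, (15) and (16) give
$$H_c(k(x,\cdot))\ge2a\bar d-(1-2a\beta)\bar v+\big(1-4a(1-a)\beta\big)L\ge\big(2a(1+\beta)-1\big)\bar d.\tag{17}$$

For a general transition matrix $Q$, anchors and negatives still follow the input distribution. Formula (2) changes only in the weights of the positives of anchors outside the pair, and these positives also lie outside the pair.

Draw $x^*$ from the union of the two classes. Let $f^*$ equal $f(x^*)$ on this union and equal $f$ elsewhere. We compare $\mathcal R_\beta(f)$ with $\mathbb E_{x^*}\mathcal R_\beta(f^*)$ term by term.

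- For an anchor outside the pair, only $\log\kappa$ changes. The mean of the new $\kappa$ over $x^*$ equals the old $\kappa$. By concavity, this term does not increase on average.
- An anchor in the pair contributes $H_c+\log(1+B(x)/\bar\kappa)-\log(C/2)$ before the change, and $\log(1+B(x^*))-\log(C/2)$ after it. These anchors have mass $2/C$, and $x$ and $x^*$ have the same law. By $\bar\kappa\le1$ and (17), their total contribution falls by at least $\frac2C\big(2a(1+\beta)-1\big)V$.
- Let $\nu$ be the mean of $f$ on the pair. The new global mean is $\mu+\frac2C(f(x^*)-\nu)$, and $V=t(1-\|\nu\|^2)$. So $\beta t\|\mu\|^2$ rises by $\beta(2/C)^2V$ on average.

Adding the three changes and using $\mathbb E_{x^*}\mathcal R_\beta(f^*)\ge\inf\mathcal R_\beta$ gives the stated inequality. If its bracket is positive, a minimizer has $V=0$, so it is constant on the pair. ∎
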